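# Lower bounds via domination numbers for learning wide classifiers with small hypothesis classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In [3], Anthony and Ratsaby bounded the error of classifiers with large sample width on a finite metric space by means of domination numbers. We ask whether, for learning data labelled with width at least $\gamma$, the domination number $\eta$ at scale $\gamma$ can be replaced by the maximum number $\nu$ of disjoint $\gamma$-balls. The answer depends on the hypothesis class. Let $R_k(m)$ be the minimax expected error in learning an arbitrary labelling of $k$ points from $m$ examples. An unrestricted algorithm attains error $R_\nu(m)$, and on an $N$-point space a class of VC-dimension at most $D=\nu\log_2(eN/\nu)$ suffices for error $\nu/(m+1)$.

Our main result is that, for all $2\le\nu\le\eta$, there are arbitrarily large spaces on which the best error attainable with VC-dimension at most $K$ lies between $(1-C\sqrt{K/D})R_\eta(m)$ and $R_\eta(m)$. This holds for all $m$ and all $K\ge\eta$, with $C$ an absolute constant. When these spaces are large enough relative to $m$, the best error under $(\beta,\delta)$-differential privacy, for $0<\beta\le1$ and $\delta\le 1/(13m)$, has order $\min\{1,\eta/(\beta m)\}$.

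## 1 Introduction

### 1.1 Overview

In [3], Anthony and Ratsaby showed that a classifier with width at least $\gamma$ on $m$ random examples from a finite metric space has, at fixed confidence, error
$$O\big(N_{\gamma/12}\ln(27\,\mathrm{diam}/\gamma)/m\big),$$
where $N_\alpha$ is the $\alpha$-covering number of the space. Their proof replaces the width functions by a small class fixed before the sample is drawn. They then bound $N_\alpha$ through the domination number of a graph.

This paper determines how far the domination number can be improved upon as a guarantee for learning. Without any restriction on the algorithm, it can be replaced by the number of disjoint balls. Our central result, Theorem 5.2, is that this improvement can disappear completely if the outputs must lie in a class of moderate VC-dimension.

For instance, for each $\eta\ge2$ we construct $N$-point spaces with domination number $\eta$, and with no three disjoint balls, on which the following all hold.

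- A class of VC-dimension $O(\log N)$ gives expected error at most $2/(m+1)$.
- A class of VC-dimension $\eta$ gives expected error at most $R_\eta(m)$, which is of order $\min\{1,\eta/m\}$.
- As $N\to\infty$, every algorithm using a class of VC-dimension $o(\log N)$ has worst-case expected error at least $(1-o(1))R_\eta(m)$.

Nets and packings are familiar tools for classification in metric spaces [4, 11], and uniform convergence at the optimal scale and rate has recently been established in [2]. The work closest to ours concerns *partial concept classes* [1], of which the wide classifiers are an example. In [1] it was shown that a learnable partial class need not extend to a total class of finite VC-dimension. In [8], using complete bipartite subgraphs as concepts, this was proved for Littlestone dimension at most 2, with a lower bound of $\Omega(\log\log N)$ on $N$ points. The case of Littlestone dimension 1 was settled in [6]. The preprint [17] separates online from private learnability.

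In those results, a small class or a private algorithm fails to exist. In our spaces both exist: a class of just $2^\eta$ classifiers contains a perfect classifier for every distribution that we allow. Bounds on the size of extensions therefore cannot give our result. We show that even a vastly larger class does essentially nothing to reduce the error, and we find the resulting worst-case learning curve exactly. We are not aware of an earlier result of this kind.

The upper bounds of Section 3 adapt known arguments. The correlation statistics of Sections 5 and 6 are inspired by fingerprinting [7, 9, 15].

### 1.2 Width, domination and disjoint balls

Let $\mathcal X$ be a set of $N$ points with a metric $d$. Fix $\gamma>0$, and write $B(x)=\{x':d(x,x')<\gamma\}$. A *classifier* is a function $h:\mathcal X\to\{-1,1\}$. Its *width* $w_h(x)$ is the distance from $x$ to the nearest point at which $h$ takes the opposite value, and is infinite if $h$ is constant. So $w_h(x)\ge\gamma$ precisely when $h$ is constant on $B(x)$.

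We say that $x$ and $x'$ *meet* if $B(x)\cap B(x')\neq\emptyset$. We use two parameters:

- $\eta$ is the least number of balls $B(x)$ that cover $\mathcal X$;
- $\nu$ is the greatest number of pairwise disjoint balls $B(x)$.

Thus $\eta$ is the domination number of the graph that joins points at distance less than $\gamma$. This is the graph $G_\gamma$ of [3] whenever $\gamma$ is not itself a distance. Every ball contains a point of any dominating set, so $\nu\le\eta$. Throughout, we put
$$D=\nu\log_2(eN/\nu).$$

## 2 Measuring the performance of a learning algorithm

### 2.1 The learning model

A distribution $P$ on $\mathcal X\times\{-1,1\}$ is *wide* if some classifier $t$ has $t(x)=y$ and $w_t(x)\ge\gamma$ for every $(x,y)$ in the support of $P$. Equivalently,
$$\text{no two points of the support with opposite labels meet.}\tag{1}$$
Necessity is immediate. For sufficiency, let $t$ equal $1$ exactly on the union of the balls around the positive points of the support.

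A *learning algorithm* $A$ is a randomized map from samples $\xi$ of length $m\ge1$ to classifiers. It may depend on $\mathcal X$ and $\gamma$. Writing $\mathrm{er}_P(h)=P(h(x)\ne y)$, we define its *risk* to be
$$\sup_{P\text{ wide}}\ \mathbb E\,\mathrm{er}_P(A(\xi)),\qquad \xi\sim P^m.$$
Let $\mathrm{risk}(m)$ be the infimum of this over all algorithms. Let $\mathrm{risk}_K(m)$ be the infimum over algorithms whose possible outputs form a class of VC-dimension at most $K$. The outputs are not required to have large width, or even to agree with the sample.

### 2.2 The missing mass

Define
$$R_k(m)=\frac12\max_q\sum_{z=1}^k q_z(1-q_z)^m,\tag{2}$$
where $q$ ranges over probability vectors of length $k$. The sum is the expected mass of the points not seen in $m$ draws from $q$, a quantity studied in [5]. Clearly $R_k(m)$ is non-decreasing in $k$.

**Lemma 2.1** *For $k\ge2$,*
$$\frac1{4e}\min\Big\{1,\frac k{m+1}\Big\}\le R_k(m)\le\frac k{2em}.$$
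*Moreover, some $q$ attaining the maximum in (2) satisfies*
$$\Big(\sum_z q_z^2(1-q_z)^m\Big)^{1/2}\le\frac{8e\,R_k(m)}{\sqrt k}.\tag{3}$$

**Proof:** Let $f(a)=a(1-a)^m$. The upper bound holds because $f(a)\le ae^{-ma}\le1/(em)$.

Suppose $k\ge m+1$. The function $f$ is concave and increasing up to $1/(m+1)$, and decreasing thereafter. Hence $f(\min\{a,1/(m+1)\})$ is a concave majorant of $f$ that agrees with $f$ at $1/k$. By Jensen's inequality the uniform vector is optimal, and $2R_k(m)=(1-1/k)^m\ge1/e$. For this vector the left side of (3) is at most $1/\sqrt k$.

Suppose $k\le m$. Giving mass $1/(m+1)$ to each of $k-1$ points shows that
$$2R_k(m)\ge \frac{k-1}{e(m+1)}\ge \frac k{2e(m+1)}.$$
The function $a^2(1-a)^m$ is greatest at $a=2/(m+2)$, so for any $q$ the left side of (3) is at most $2\sqrt k/(m+1)$. This gives (3). ∎

### 2.3 A maximal inequality

We use the following standard result. It is Dudley's entropy bound combined with the covering bound for VC classes, applied to the measure with masses proportional to $b_j^2$. (See [13] and [16, Chapter 8].)

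**Theorem 2.2** *There is an absolute constant $C_0$ with the following property. Let $H$ be a class of $\{-1,1\}$-valued functions of VC-dimension at most $K$, where $K\ge1$. Then, for any finitely many points $x_j$, real numbers $b_j$ and independent uniform signs $\sigma_j$,*
$$\mathbb E\sup_{h\in H}\sum_j\sigma_jb_jh(x_j)\le C_0\sqrt K\,\|b\|_2 .$$

## 3 Bounds valid for every finite metric space

Part (a) below uses the partition argument from Erdős's proof of Turán's theorem [10]. Part (c) is a form of nearest-neighbour condensing [11, 12].

**Theorem 3.1** *For every finite metric space, every $\gamma>0$ and every $m\ge1$:*

*(a) $\mathrm{risk}(m)=R_\nu(m)$;*

*(b) $\mathrm{risk}_K(m)\le R_\eta(m)$ if $K\ge\eta$;*

*(c) $\mathrm{risk}_K(m)\le\nu/(m+1)$ if $K\ge D$.*

**Proof:** (a) Put masses $q_z$ and independent uniform labels on the centres of $\nu$ disjoint balls. By (1), the resulting distribution is wide. Any algorithm mislabels an unseen centre with probability $1/2$, so $\mathrm{risk}(m)\ge R_\nu(m)$.

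For the converse, give $x$ the label of the first sample point that it meets, and toss a fair coin if there is none. Let $\mu$ be the marginal of $P$ on $\mathcal X$, and let $M(x)$ be the set of points meeting $x$. By (1), the expected error is
$$\frac12\sum_x\mu(x)\big(1-\mu(M(x))\big)^m.$$
We partition $\mathcal X$ as follows. While the set $S$ of remaining points is non-empty, choose $x_i\in S$ to minimize $\mu(M(x_i)\cap S)$, and remove $C_i=M(x_i)\cap S$. No two of the $x_i$ meet, so there are at most $\nu$ parts. Every $x\in C_i$ has $\mu(M(x))\ge\mu(C_i)$. The expected error is therefore at most $R_\nu(m)$.

(b) Partition $\mathcal X$ into $\eta$ parts, each contained in a ball. Any two points of a part meet, so the support of a wide distribution has at most one label in each part. Give each part the label of its first sample point, or a fair coin toss if it has none. There are at most $2^\eta$ possible outputs, and the risk is at most $R_\eta(m)$.

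(c) Scan the sample, keeping an example if its point meets none of those kept earlier. At most $\nu$ examples are kept. Output $1$ exactly on the points that meet a kept positive example. There are at most $\sum_{i\le\nu}\binom Ni\le2^D$ possible outputs.

By (1), a point of the support is classified correctly if it meets a kept point. The expected error is thus at most $e_{m+1}$, where $e_i$ is the probability that the $i$th of a sequence of independent examples is kept. The $e_i$ are non-increasing and have sum at most $\nu$, so $e_{m+1}\le\nu/(m+1)$. ∎

## 4 Constructing the metric spaces

A data point will be a partly erased copy of a hidden string of signs, together with a pointer to one erased position. Its label will be the sign hidden at that position. A single example will then contain the labels of many unseen points, but will not show which positions are going to matter.

### 4.1 A triangle-free relation

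Let $g\ge1$ and $n\ge2$. Take a set of $gn$ *columns*, divided into blocks $L_1,\dots,L_g$ of size $n$. Let $V$ consist of all pairs $(j,u)$ in which $j$ is a column and $u$ is a $\{-1,0,1\}$-valued vector, indexed by the columns, with $u_j=0$. The *cell* $V_z$ consists of the pairs with $j\in L_z$.

Call $(j,u)$ and $(j',u')$ *opposed* if they lie in different cells and
$$u_lu'_l\ge0\ \text{ for every column } l,\qquad u_{j'}\,u'_j=-1.\tag{4}$$

**Lemma 4.1** *No three points of $V$ are pairwise opposed. If $g\ge2$, some two points are opposed.*

**Proof:** Suppose that $(j_a,u^a)$, for $a=1,2,3$, are pairwise opposed. Fix $a$. The two entries $u^b_{j_a}$ with $b\ne a$ are non-zero by the second condition in (4). By the first condition they have a common value $\varepsilon_a$. The second condition now gives $\varepsilon_a\varepsilon_b=-1$ for all three pairs, which is impossible.

If $j$ and $j'$ lie in different blocks and $\mathbf e_l$ denotes a unit vector, then $(j,\mathbf e_{j'})$ and $(j',-\mathbf e_j)$ are opposed. ∎

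### 4.2 The metric

Let $W$ be the following family of subsets of $V$: the $g$ cells, and all pairs of distinct points that are not opposed. We regard the members of $W$ as new points, and call $V\cup W$ a *component with $g$ cells*. Its *clusters* are $V_1,\dots,V_g$ and $W$.

Now let $2\le\nu\le\eta$. If $\nu$ is even, divide $\eta$ cells as evenly as possible among $\nu/2$ components. If $\nu$ is odd, use one component with a single cell, and divide the other $\eta-1$ cells as evenly as possible among $(\nu-1)/2$ components. Apart from that single-cell component, every component has at least two cells.

For real $r\ge1$, let $\mathcal X(\nu,\eta,n,r)$ be the disjoint union of these components. The distance between two distinct points is defined to be

- $1$ if they lie in the same cluster;
- $r$ if they are points $x\in V$ and $w\in W$ of one component, with $x\in w$;
- $r+1$ otherwise.

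This is a metric. A triangle that is not contained in one cluster either has all its sides in $\{r,r+1\}$, or has two such sides and a third of length $1$.

**Lemma 4.2** *For $r<\gamma\le r+1$, the space $\mathcal X(\nu,\eta,n,r)$ has domination number $\eta$, its greatest number of disjoint balls is $\nu$, and $D\le17\eta n$. Opposed points do not meet, and neither do points of different components.*

**Proof:** Each ball lies within one component. In that component,
$$B(x)=V_z\cup\{w\in W:x\in w\}\quad(x\in V_z),\qquad B(w)=W\cup\{x\in V:x\in w\}\quad(w\in W).$$
Two points of $V$ therefore fail to meet exactly when they are opposed. A point of $W$ meets every point of its component, since each ball contains a member of $W$. By Lemma 4.1, the greatest number of disjoint balls in the component is $2$ if $g\ge2$, and $1$ if $g=1$.

The balls around the $g$ members of $W$ that represent cells cover the component. No ball contains more than $|V|/g$ points of $V$, so $g$ balls are also necessary. Summing over the components gives the values $\nu$ and $\eta$.

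Finally, $|V|=gn3^{gn-1}$ lies between $6$ and $4^{gn}$, so a component has at most $|V|^2\le16^{gn}$ points. There are at most $\nu$ components, each with
$$g\le\big\lceil\eta/\lfloor\nu/2\rfloor\big\rceil\le4\eta/\nu.$$
Hence $D\le16\eta n+\nu\log_2e\le17\eta n$. ∎

### 4.3 A family of wide distributions

From now on, $L_1,\dots,L_\eta$ denote the blocks of the whole space, and $L$ is their union. For $u\in\{-1,0,1\}^L$ and $j\in L$, let $v_j(u)$ be the point $(j,\tilde u)$, where $\tilde u$ is obtained by restricting $u$ to the component of $j$ and setting coordinate $j$ to zero. In particular, $v_j(u)$ does not depend on $u_j$.

Given $s\in\{-1,1\}^L$ and $p\in[0,1]^L$, an *$(s,p)$-random vector* $u$ has independent coordinates, with $u_l=s_l$ with probability $p_l$ and $u_l=0$ otherwise.

Suppose we are also given a probability vector $q$ on the cells and, for each $z$, a *key* $j_z\in L_z$ with $p_{j_z}=1$. Define $P$ to be the distribution of
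$$\big(v_{j_z}(u),\,s_{j_z}\big),\tag{5}$$
where $z$ is drawn from $q$ and $u$ is an independent $(s,p)$-random vector.

**Lemma 4.3** *For $r<\gamma\le r+1$, every distribution of the form (5) is wide.*

**Proof:** Two points of the support with opposite labels come from different cells $z$ and $z'$. If they lie in different components, they do not meet. Otherwise, both of their vectors have $l$th entry in $\{0,s_l\}$ for each $l$. The first has entry $s_{j_{z'}}$ in column $j_{z'}$, the second has entry $s_{j_z}$ in column $j_z$, and these signs differ. So the points are opposed, and again they do not meet. Now apply (1). ∎

## 5 A lower bound involving the domination number

### 5.1 A correlation bound

Designate one column of each block as *spare*, and call the others *ordinary*. Choose all the $s_l$ and $p_l$ independently, as follows. Each $s_l$ is a uniform sign. For a spare column $p_l=1$, and for an ordinary column $p_l$ is uniform on $\{1/2,1\}$. Let $u$ be an $(s,p)$-random vector.

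The next lemma says that a classifier from a small class cannot recover the signs of the columns with $p_j=1$, even if it is selected with full knowledge of $s$ and $p$. Theorem 2.2 does not apply directly, because $u$ determines all of these signs. We get round this by adding terms of mean zero from the other columns.

**Lemma 5.1** *Let $H$ have VC-dimension at most $K$, where $K\ge1$. Let $h$ be a random member of $H$ that is conditionally independent of $u$ given $(s,p)$. Then, for any real numbers $c_j$ indexed by the ordinary columns,*
$$\mathbb E\sum_jc_j\,\mathbb I(p_j=1)\,s_j\,h(v_j(u))\le4C_0\sqrt K\,\|c\|_2.\tag{6}$$

**Proof:** For each ordinary column $j$, put
$$\phi_j=\begin{cases}s_j&\text{if }p_j=1,\\-2s_j&\text{if }p_j=1/2\text{ and }u_j\ne0,\\2s_j&\text{if }p_j=1/2\text{ and }u_j=0.\end{cases}$$

First condition on $s$, $p$, $h$ and all coordinates of $u$ except $u_j$. Then $h(v_j(u))$ is fixed, and $\phi_j$ has mean $\mathbb I(p_j=1)s_j$. So the left side of (6) equals $\mathbb E\,Z(h)$, where
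$$Z(h)=\sum_jc_j\phi_j\,h(v_j(u)).$$

Next condition on $u$ alone, which fixes all the points $v_j(u)$. The triples $(s_j,p_j,u_j)$ are independent, so the $\phi_j$ are conditionally independent. Each also has conditional mean zero:

- If $u_j=0$, then $\phi_j=2s_j$ and $s_j$ is uniform.
- If $u_j\neq0$, then $s_j=u_j$, and $p_j=1$ with probability $2/3$. The mean is $u_j(2/3-2\cdot1/3)=0$.

Symmetrization, Theorem 2.2 and the bound $|\phi_j|\le2$ now give
$$\mathbb E\sup_{h'\in H}Z(h')\le2\,\mathbb E\sup_{h'\in H}\sum_j\sigma_jc_j\phi_j\,h'(v_j(u))\le4C_0\sqrt K\,\|c\|_2 .$$
Since $h\in H$, this proves (6). ∎

### 5.2 The central result

**Theorem 5.2** *There is an absolute constant $C$ such that the following holds. Let $2\le\nu\le\eta$, $n\ge2$, $r\ge1$ and $r<\gamma\le r+1$. Then, on $\mathcal X(\nu,\eta,n,r)$, for every $m\ge1$ and every $K\ge\eta$,*
$$\Big(1-C\sqrt{K/D}\Big)R_\eta(m)\ \le\ \mathrm{risk}_K(m)\ \le\ R_\eta(m).$$

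**Proof:** The upper bound is Theorem 3.1(b).

For the lower bound, let $q$ be the vector given by Lemma 2.1 for $k=\eta$. Choose $(s,p)$ as in Section 5.1, and put $J_z=\{l\in L_z:p_l=1\}$. This set contains the spare column, so it is non-empty. Given $(s,p)$, choose the keys $j_z\in J_z$ uniformly and independently. By Lemma 4.3, this defines a random wide distribution $P$. Let $h$ be the output, on a sample from $P$, of an algorithm using a class of VC-dimension at most $K$. It suffices to bound $\mathbb E\,\mathrm{er}_P(h)$ from below.

Condition on the cells of the $m$ examples. These are independent of $s$, $p$ and the keys. Let $U$ be the set of cells that do not occur, and let $u$ be a fresh $(s,p)$-random vector. The probability of an error on a new example from cell $z$ is $(1-a_z)/2$, where
$$a_z=\mathbb E\big[s_{j_z}h(v_{j_z}(u))\big].\tag{7}$$

For $z\in U$, the key $j_z$ is conditionally independent of $(h,u)$ given $(s,p)$. Therefore
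$$a_z=\mathbb E\,\frac{T_z}{|J_z|},\qquad\text{where }T_z=\sum_{j\in J_z}s_jh(v_j(u)).$$
Since $|T_z|\le|J_z|$,
$$\frac{T_z}{|J_z|}\le\frac{2T_z}n+\Big|1-\frac{2|J_z|}n\Big|.$$
Now $|J_z|-1$ is binomial with parameters $n-1$ and $1/2$, so $\mathbb E(n-2|J_z|)^2=n$. The last term thus has mean at most $1/\sqrt n$. The spare column contributes at most $2/n$ to $2T_z/n$. Hence
$$a_z\le\frac3{\sqrt n}+\frac2n\,\mathbb E\sum_{j\in L_z\text{ ordinary}}\mathbb I(p_j=1)\,s_j\,h(v_j(u)).$$

Apply Lemma 5.1, with $c_j=2q_z/n$ for ordinary $j\in L_z$ when $z\in U$, and $c_j=0$ otherwise. This yields
$$\sum_{z\in U}q_za_z\le\frac3{\sqrt n}\sum_{z\in U}q_z+8C_0\sqrt{\frac Kn}\Big(\sum_{z\in U}q_z^2\Big)^{1/2}.$$

We now count only the errors in the cells of $U$, and average over the cells of the sample. Cell $z$ belongs to $U$ with probability $(1-q_z)^m$. By Jensen's inequality and (3),
$$\begin{aligned}\mathbb E\,\mathrm{er}_P(h)&\ge\Big(1-\frac3{\sqrt n}\Big)R_\eta(m)-4C_0\sqrt{\frac Kn}\Big(\sum_zq_z^2(1-q_z)^m\Big)^{1/2}\\&\ge\Big(1-\frac3{\sqrt n}-32eC_0\sqrt{\frac K{\eta n}}\Big)R_\eta(m).\end{aligned}$$
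Since $K\ge\eta$ and $D\le17\eta n$, the theorem holds with $C=\sqrt{17}\,(3+32eC_0)$. ∎

As $n\to\infty$ we have $D\to\infty$. Together with Theorem 3.1(b), this gives an exact value.

**Corollary 5.3** *Let $2\le\nu\le\eta\le K$ and $m\ge1$. The supremum of $\mathrm{risk}_K(m)$, over all finite metric spaces and widths with parameters $\nu$ and $\eta$, is exactly $R_\eta(m)$.*

### 5.3 Some consequences

*The threshold $D$.* On these spaces, an algorithm that so much as halves the risk $R_\eta(m)$ must use a class whose VC-dimension $K$ satisfies $\max\{K,\eta\}\ge D/(4C^2)$. By Theorem 3.1(c), VC-dimension $D$ already gives risk at most $\nu/(m+1)$.

*The bound of [3].* Take $r=12$ and $12<\gamma<13$. The balls of radius $\gamma/12$ are the clusters, so $N_{\gamma/12}\le2\eta$, and the diameter is $13$. Theorem 4.1 of [3] then gives expected error $O(\eta/m)$. For $m\ge\eta$ and $\eta\le K\le D/(4C^2)$, no algorithm with a class of VC-dimension at most $K$ improves on this by more than a constant factor. An unrestricted algorithm improves on it by a factor of order $\eta/\nu$.

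*The choice of scale.* Take $r=1$ and $\gamma=2$. The number of disjoint balls is then $\nu$ at every radius in $(\gamma/2,\gamma]$, so the example does not depend on a delicate choice of width. When $\nu<\eta$ this range cannot be extended downwards, in any space: the centres of a maximal family of disjoint balls of radius $\gamma/2$ form a dominating set at scale $\gamma$.

*PAC-Bayesian complexity.* The lower bound also holds, with another absolute constant, if the VC-dimension condition is replaced by $\mathrm{KL}(A(\xi)\,\|\,\Pi)\le K$ for every $\xi$, where $\Pi$ is a fixed distribution on classifiers. Only the last step of Lemma 5.1 changes. For each fixed $h'$ and $\lambda>0$, Hoeffding's lemma, applied conditionally on $u$, gives $\mathbb E\,e^{\lambda Z(h')}\le e^{2\lambda^2\|c\|_2^2}$. The Donsker–Varadhan and Jensen inequalities then give
$$\lambda\,\mathbb E\,Z(h)\le K+2\lambda^2\|c\|_2^2.$$
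Optimizing over $\lambda$ yields $\mathbb E\,Z(h)\le\sqrt{8K}\,\|c\|_2$.

## 6 A lower bound for private learning

An algorithm $A$ is *$(\beta,\delta)$-differentially private* if
$$\Pr(A(\xi)\in E)\le e^\beta\Pr(A(\xi')\in E)+\delta$$
for every set $E$ of classifiers and all samples $\xi,\xi'$ that differ in one example. Integrating over level sets shows that, for such samples and any function $0\le f\le M$,
$$\mathbb Ef(A(\xi))\le e^\beta\,\mathbb Ef(A(\xi'))+\delta M.\tag{8}$$
We now show that privacy also forces the domination number into the error, with no restriction on the hypothesis class.

**Theorem 6.1** *Let $0<\beta\le1$ and $m\ge1$.*

*(a) On every finite metric space, some $(\beta,0)$-differentially private algorithm has risk at most $\eta/(\beta m)$.*

*(b) In the setting of Theorem 5.2, suppose that $n\ge1200m^2$ and $\delta\le1/(13m)$. Then every $(\beta,\delta)$-differentially private algorithm has risk at least $\frac1{40}\min\{1,\eta/(\beta m)\}$.*

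**Proof:** (a) Apply the exponential mechanism [14] to the $2^\eta$ classifiers of Theorem 3.1(b). That is, select $h$ with probability proportional to $e^{\beta c(h)/2}$, where $c(h)$ is the number of examples that $h$ classifies correctly. This is $(\beta,0)$-differentially private.

A part containing $T$ examples is mislabelled with probability at most $e^{-\beta T/2}$. Since $1-e^{-\beta/2}\ge\beta/e$, a part of mass $a$ contributes at most
$$a\big(1-a(1-e^{-\beta/2})\big)^m\le ae^{-a\beta m/e}\le\frac1{\beta m}$$
to the expected error.

(b) We use the arcsine distribution, with density $1/(\pi\sqrt{\tau(1-\tau)})$ on $(0,1)$, as in the fingerprinting codes of Tardos [15]. Choose $s$ uniformly, and choose each key uniformly from its block. Put $p_l=1$ at the keys, and give the other $p_l$ independent arcsine values.

*Step 1: a cell that is absent from the sample.* Fix a cell $z$. Condition on the cells of the examples, and suppose that none of them is $z$. We claim that the quantity (7) satisfies
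$$a_z\le\pi m\Big(\frac{e^\beta}{\sqrt n}+\delta\Big)\le\frac12.\tag{9}$$

Let $u^1,\dots,u^m$ be the $(s,p)$-random vectors that generate the sample $\xi$, let $u$ be a fresh one, and put $h=A(\xi)$. This experiment makes sense for any values of $p$ on $L_z$, since it does not use the key of cell $z$. For $j\in L_z$, let $F_j(\tau)$ be the mean of $s_jh(v_j(u))$ when $p_j=\tau$ and the other $p_l$ in $L_z$ are independent arcsine variables. Then
$$a_z=\frac1n\sum_{j\in L_z}F_j(1).$$
Also $F_j(0)=0$, because when $p_j=0$ neither $\xi$ nor $v_j(u)$ depends on $s_j$.

Write $b_{ij}=|u^i_j|$. The value $\tau$ affects $F_j$ only through the independent Bernoulli variables $b_{1j},\dots,b_{mj}$. So $F_j$ is a polynomial, and for $0<\tau<1$,
$$F_j'(\tau)=\mathbb E\Big[s_jh(v_j(u))\sum_{i=1}^m\frac{b_{ij}-\tau}{\tau(1-\tau)}\ \Big|\ p_j=\tau\Big].$$
Integrating over $(0,1)$ and summing over $j$ gives
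$$a_z=\frac\pi n\sum_{i=1}^m\mathbb E^*Z_i(h),$$
where
$$Z_i(h)=\sum_{j\in L_z}\omega_{ij}\,s_j\,h(v_j(u)),\qquad\omega_{ij}=\frac{b_{ij}-p_j}{\sqrt{p_j(1-p_j)}}.$$
Here $\mathbb E^*$ refers to the experiment in which all the $p_l$ in $L_z$ are independent arcsine variables.

Form $\xi'$ by replacing $u^i$ with a fresh $(s,p)$-random vector. Given $s$, $p$, $u$ and $A(\xi')$, the $\omega_{ij}$ for $j\in L_z$ are independent, with mean $0$ and variance $1$. Hence $\mathbb E^*|Z_i(A(\xi'))|\le\sqrt n$. Moreover, $|Z_i|\le\sum_j|\omega_{ij}|$, and this sum has mean at most $n$.

Apply (8) to $f=|Z_i|$, with everything fixed except the internal randomness of $A$, and then average. We obtain
$$\mathbb E^*|Z_i(A(\xi))|\le e^\beta\sqrt n+\delta n.$$
This proves the first inequality in (9). The second follows from the assumptions on $\beta$, $n$ and $\delta$. So the expected error within an absent cell is at least $1/4$.

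*Step 2: an arbitrary sample.* Give mass $a=\min\{1/\eta,1/(\beta m)\}\le1/2$ to each of $\eta-1$ cells, and give the remaining mass to the last cell. Fix one of the first $\eta-1$ cells, say $z$.

We generate $\xi\sim P^m$ in two stages. First draw a sample $\xi^*$ from $P$ conditioned on avoiding cell $z$. Then replace each example, independently with probability $a$, by a fresh example from cell $z$. The number $T$ of replacements has mean $ma$, and is independent of $P$ and $\xi^*$.

Let $f(h)\in[0,1]$ be the error of $h$ within cell $z$. Applying (8) $T$ times, with $P$, $\xi^*$ and $\xi$ fixed, gives
$$\mathbb Ef(A(\xi))\ge e^{-\beta T}\,\mathbb Ef(A(\xi^*))-T\delta.$$
By Step 1 and Jensen's inequality, the overall mean of $f(A(\xi))$ is at least
$$\frac14e^{-\beta ma}-\delta ma\ge\frac1{4e}-\frac1{26}\ge\frac1{20}.$$
The risk is therefore at least $(\eta-1)a/20\ge\eta a/40$, as claimed. ∎

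## 7 Conclusions

We have examined how far the domination-number guarantees of [3] can be improved when the data are labelled with width at least $\gamma$. For unrestricted algorithms, the minimax error is $R_\nu(m)$ on every space. For algorithms with a class of VC-dimension at most $K$, where $K\ge\eta$ is fixed, the worst case over spaces with given parameters $2\le\nu\le\eta$ is exactly $R_\eta(m)$. On our spaces, when $\nu\ll\eta\ll D$, the change from the rate $\eta/m$ to the rate $\nu/m$ occurs at VC-dimension of order $\nu\log(eN/\nu)$.

The lower bounds concern particular spaces, and we do not claim that $\eta$ governs restricted learning on every space. The bound for private learning also needs $\log N$ to be at least quadratic in $m$. We do not know whether a linear dependence would suffice when there are only two disjoint balls.
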